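\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistent model selection for stochastic neurons with variable-length memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the connections of a finite neuronal network from its spike trains. Ferreira, Pacola, Schiavone and Pena fit the synaptic weights by maximum likelihood and keep a connection when its removal changes the fitted spiking probabilities by more than a threshold. We give a short proof that this procedure is consistent. On a finite state space, the ergodic theorem controls the relative error of all non-negative averages at once. This handles both the likelihood and the selection statistic, and a conditional variance bound then separates true connections from absent ones. The proof needs no compact parameter set, Lipschitz condition or moment estimate, and its conclusions hold almost surely. The range of thresholds in the original statement is too large, as a network of two neurons shows. We prove the theorem on an explicit corrected range. For the estimator as originally defined, we prove it for every threshold at which it is true, except possibly the endpoint.
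\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

A simultaneous recording of several neurons shows when each of them fires, but not which of them act on one another. The connections must be inferred, and since neuronal responses vary from trial to trial, the inference rests on a probabilistic model. In the model of \cite{galves2013}, a neuron fires with a probability determined by the input it has received since its own last spike. Each spike erases that input, so the network is a system of interacting chains with memory of variable length.

Likelihood methods for interacting spike trains go back at least to \cite{brillinger1988}. For the Galves--L\"ocherbach model, \cite{duarte2019} estimate the interaction graph by comparing empirical transition probabilities. They allow unbounded memory and obtain error bounds from a conditional Hoeffding inequality. In continuous time, \cite{desantis2022, desantis2027} detect a synapse from the activity of two neurons alone, and \cite{cormier2027} prove posterior consistency for the weights on a compact parameter space. There is also a general theory of likelihood estimation for smoothly parametrized Markov chains \citep{billingsley1961} and for logistic autoregressions \citep{slud1994, hall2016}. It concerns the estimation of the parameters, and does not by itself describe the selection rule considered here.

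That rule is due to \cite{ferreira2024}. It compares the spiking probabilities of neuron $i$ fitted with and without neuron $j$, and selects $j$ when their mean squared difference exceeds a threshold $\epsilon$. Their main result, Theorem 2, asserts that the rule is consistent. Their argument, the only one we know for this rule, first compares the fitted model with the unrestricted empirical transition probabilities. It reaches the weights through injectivity and compactness, passes from almost sure to $L^2$ convergence, and finally bounds the selection errors using Lipschitz estimates, Markov's inequality and Ces\`aro means.

In this paper, we replace that argument by three observations.
\begin{enumerate}
\item The empirical mean of a non-negative function of $K+1$ consecutive bins, where $K$ bounds the memory, is $1+o(1)$ times its stationary mean, uniformly in the function. The negative log-likelihood and the selection statistic are both means of this kind.
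\item If $i$ fires and then $j$ fires alone, the next spiking probability of $i$ involves only the weight of $j$ on $i$. This identifies the weights one at a time.
\item A predictor that ignores $j$ cannot account for the variance caused by the latest bin of $j$, however that predictor was fitted.
\end{enumerate}
The proof of the selection theorem consists of Sections \ref{sec:strong} and \ref{sec:proof2}. Its only external input is the ergodic theorem for finite Markov chains.

The original statement needs a correction. It claims detection of true connections for all $\epsilon$ below a constant $m_i$, and consistency for all $\epsilon>0$. Both claims are false (Section \ref{sec:ex2}). We prove both conclusions for $\epsilon<(\delta m_i/4)^2$, where $\delta$ bounds the spiking probabilities away from $0$ and $1$, and we also identify the critical threshold. In other respects our hypotheses are weaker and our conclusions stronger. For completeness, we also prove the auxiliary Theorem 1 of \cite{ferreira2024}. Its $L^2$ part, which we never use, holds for a compact parameter set or a logistic rate function, but not in general (Section \ref{sec:ex1}).

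The ingredients have precedents. Studying all parameters whose likelihood is at least that of the truth goes back to \cite{wald1949}. The ergodic theorem and Pinsker's inequality already appear in \cite{ferreira2024}. The passage from logarithmic loss to squared prediction error, and from there to the weights, is used for Ising models by \cite{wu2019}. They build on \cite{klivans2017}, who exploit the conditional randomness of a single coordinate as we do in the third observation. Expected conditional variances are also a standard measure of variable importance \citep{williamson2021}. The bins just after a reset serve to identify synapses in \cite{duarte2019}, \cite{desantis2022} and \cite{cormier2027}. Our contribution is to combine these ideas through the elementary first observation, and to correct the range of thresholds.

Sections \ref{sec2} and \ref{sec3} fix the notation and the model. Section \ref{sec4} states the result on the weights (Theorem \ref{thm:weights}), and Section \ref{sec5} the result on the neighborhoods (Theorem \ref{thm:selection}). Section \ref{sec6} contains the two counterexamples. The proofs are in Section \ref{sec7}, and Section \ref{sec8} discusses their scope.

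\section{Notations}
\label{sec2}

We write $\boldsymbol{X}_t=(X_t(i))_{i\in I}$ for a configuration and $\boldsymbol{X}_a^b=(\boldsymbol{X}_a,\ldots,\boldsymbol{X}_b)$ for a path. In $\mathbb{R}^J$, the inner product is $\theta\cdot z$, the Euclidean norm is $\|\theta\|_2$, and the coordinate vectors are $e_j$, $j\in J$. The logistic function is $\sigma(v)=e^v/(1+e^v)$. An empty sum is $0$ and an empty minimum is $+\infty$.

A property holds \emph{eventually almost surely} if, with probability one, it holds for all large $T$. In that case, the probability that it fails at time $T$ tends to zero.

\section{Neuronal Network Model}
\label{sec3}

Let $I$ be a finite set of at least two neurons, and let $X_t(i)\in\{0,1\}$ record whether neuron $i$ fires in bin $t$. The parameters are a memory bound $K$, synaptic weights $\omega_{j\to i}\in\mathbb{R}$ for $j\neq i$, and spiking rate functions $\phi_i$. There are no self-connections. Put
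$$L_t^{(i)}:=\max\big(\{t-K\}\cup\{s<t: X_s(i)=1\}\big)$$
and, for $j\neq i$,
\begin{equation}
Z_t^{(i)}(j):=\frac{1}{2^{\,t-L_t^{(i)}-1}}\sum_{s=L_t^{(i)}+1}^{t-1}X_s(j).
\label{eq:input}
\end{equation}
This input depends only on the activity of $i$ and $j$ in the last $K$ bins. It vanishes right after a spike of $i$, and it lies in $[0,1/2]$ because $n2^{-n}\le 1/2$ for every integer $n\geq0$.

The chain starts from an arbitrary past $\boldsymbol{X}_{-K+1}^0$. Given the history before time $t$, the variables $X_t(i)$, $i\in I$, are independent, with
\begin{equation}
\mathbb{P}\left(X_t(i)=1\,\middle|\,\boldsymbol{X}_{-K+1}^{t-1}\right)=\phi_i\Big(\sum_{j\neq i}\omega_{j\to i}\,Z_t^{(i)}(j)\Big).
\label{eq:model}
\end{equation}
Throughout, we assume that
\begin{equation}
K\geq2,\quad\text{and each }\phi_i:\mathbb{R}\to(0,1)\text{ is continuous and strictly increasing.}
\label{eq:assumption}
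\end{equation}
For $K=1$ all inputs vanish, so the data carry no information on the weights and the rule of Section \ref{sec5} selects nothing.

The probabilities \eqref{eq:model} take finitely many values. We may therefore fix $\delta\in(0,1/2]$ such that all of them, for all neurons, lie in $[\delta,1-\delta]$. \cite{ferreira2024} assume that each $\phi_i$ is strictly increasing and Lipschitz, with values in $[\delta,1-\delta]$, and their $\delta$ is then a valid choice. Condition \eqref{eq:assumption} also covers the logistic function, which they use to compute the estimator.

\section{Synaptic weights estimation}
\label{sec4}

Fix a postsynaptic neuron $i$, let $J:=I-\{i\}$, and abbreviate
$$\phi:=\phi_i,\qquad \omega_j:=\omega_{j\to i},\qquad Y_t:=X_t(i),\qquad Z_t:=\big(Z_t^{(i)}(j)\big)_{j\in J}.$$
The part of the rescaled log-likelihood that involves the weights onto $i$ is
$$\ell_T(\theta):=\frac1T\sum_{t=1}^T\Big[Y_t\log\phi(\theta\cdot Z_t)+(1-Y_t)\log\big(1-\phi(\theta\cdot Z_t)\big)\Big],\qquad\theta\in\mathbb{R}^J.$$

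Let $\Theta\subset\mathbb{R}^J$ be a closed set containing the true vector $\omega=(\omega_j)_{j\in J}$. This includes both the whole space, over which \cite{ferreira2024} define their estimator, and the compact set invoked in their proof. By the \emph{logistic case} we mean $\phi=\sigma$ and $\Theta=\mathbb{R}^J$.

The maximum likelihood (ML) estimator $\hat\omega_T$ is a maximizer of $\ell_T$ on $\Theta$. If there are several, we choose one of least norm, and if there are none, we set $\hat\omega_T=0$. These conventions matter only for item 2 below.

\begin{teo}
\label{thm:weights}
Let the sample $\boldsymbol{X}_{-K+1}^T$ follow the model of Section \ref{sec3}, with any initial past. Under \eqref{eq:assumption}, each neuron $i\in I$ satisfies the following.
\begin{enumerate}
\item \textbf{(Strong consistency).} A maximizer of $\ell_T$ on $\Theta$ exists eventually almost surely, and $\hat\omega_T\to\omega$ almost surely.
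\item \textbf{($L^2$ consistency).} If $\Theta$ is compact, and also in the logistic case,
$$\lim_{T\to\infty}E\big[\|\hat\omega_T-\omega\|_2^2\big]=0.$$
\end{enumerate}
\end{teo}

\section{Interaction neighborhood estimation procedure}
\label{sec5}

The set to be recovered is $\mathcal{V}^{(i)}:=\{j\in J:\omega_j\neq0\}$. For each $j\in J$, the procedure compares $\hat\omega_T$ with a reduced estimate $\hat\omega_T^{-j}$ whose $j$th coordinate is zero. Two versions occur in \cite{ferreira2024}, and we treat both.
\begin{itemize}
\item \textbf{Deletion}, as in their definition: $\hat\omega_T^{-j}$ is $\hat\omega_T$ with its $j$th coordinate set to zero.\footnote{Their displayed predictor has a doubled exponential in the leak factor. We read it as a misprint for \eqref{eq:input}, which is the factor in their model and in their proofs.}
\item \textbf{Refitting}, as in their proof: $\hat\omega_T^{-j}$ is the ML estimator on $\{\theta\in\Theta:\theta_j=0\}$, with the conventions of Section \ref{sec4}.
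\end{itemize}
In either version, the sensitivity measure is
$$d_T(j):=\frac1T\sum_{t=1}^T\Big(\phi(\hat\omega_T^{-j}\cdot Z_t)-\phi(\hat\omega_T\cdot Z_t)\Big)^2.$$

\begin{definition}
The neighborhood of $i$ selected at threshold $\epsilon>0$ is
$$\hat{\mathcal{V}}_T^{(i,\epsilon)}:=\{j\in J: d_T(j)>\epsilon\}.$$
\end{definition}

The admissible thresholds depend on the smallest effect of one presynaptic spike in the bin after a reset. Set
$$\gamma_i:=\min_{j\in\mathcal{V}^{(i)}}\ \min_{F\subset J-\{j\}}\Big|\phi\Big(\frac{\omega_j}{2}+\sum_{k\in F}\frac{\omega_k}{2}\Big)-\phi\Big(\sum_{k\in F}\frac{\omega_k}{2}\Big)\Big|,\qquad \epsilon_i:=\Big(\frac{\delta\gamma_i}{2}\Big)^2.$$
Both numbers are positive, since $\phi$ is strictly increasing. The constant of \cite{ferreira2024} is
$$m_i:=\inf_{v\in D_i}\phi'(v)\,\min_{j\in\mathcal{V}^{(i)}}|\omega_j|,\qquad D_i:=\Big[\sum_{k:\,\omega_k<0}\omega_k,\ \sum_{k:\,\omega_k>0}\omega_k\Big],$$
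with the infimum taken where the derivative exists. The two arguments of $\phi$ in the definition of $\gamma_i$ lie in $D_i$ and differ by $|\omega_j|/2$. Integrating $\phi'$ between them gives $\gamma_i\geq m_i/2$, and so $\epsilon_i\geq(\delta m_i/4)^2$.

\begin{teo}
\label{thm:selection}
Let the sample $\boldsymbol{X}_{-K+1}^T$ follow the model of Section \ref{sec3}, with any initial past. Under \eqref{eq:assumption}, each neuron $i\in I$ satisfies the following, where items 1--3 apply to both versions of the procedure.
\begin{enumerate}
\item \textbf{(Overestimation).} If $j\notin\mathcal{V}^{(i)}$ and $\epsilon>0$, then $j\notin\hat{\mathcal{V}}_T^{(i,\epsilon)}$ eventually almost surely.
\item \textbf{(Underestimation).} If $j\in\mathcal{V}^{(i)}$ and $0<\epsilon<\epsilon_i$, then $j\in\hat{\mathcal{V}}_T^{(i,\epsilon)}$ eventually almost surely.
\item \textbf{(Consistency).} If $0<\epsilon<\epsilon_i$, then $\hat{\mathcal{V}}_T^{(i,\epsilon)}=\mathcal{V}^{(i)}$ eventually almost surely. In particular,
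$$\lim_{T\to\infty}\mathbb{P}\big(\hat{\mathcal{V}}_T^{(i,\epsilon)}\neq\mathcal{V}^{(i)}\big)=0.$$
\item \textbf{(Exact range).} For deletion, and for refitting in the logistic case, $d_T(j)$ converges almost surely to a constant $\Delta_j\geq\epsilon_i$ for each $j\in\mathcal{V}^{(i)}$. The conclusion of item 2 holds for all $0<\epsilon<\Delta_j$, whereas for $\epsilon>\Delta_j$ the neuron $j$ is missed eventually almost surely. The conclusion of item 3 likewise holds below $\min_{j\in\mathcal{V}^{(i)}}\Delta_j$ and fails above it.
\end{enumerate}
\end{teo}

\section{Results on examples}
\label{sec6}

The next two examples show why our statements differ from the original ones. Both have $I=\{1,2\}$, $i=1$, $K=2$, $\Theta=\mathbb{R}$, $\phi_1=\phi_2=\phi$, $\omega_{1\to2}=0$, and an initial past consisting of ones. Both satisfy the hypotheses of \cite{ferreira2024} with $\delta=1/4$.

\subsection{The ML estimator need not converge in \texorpdfstring{$L^2$}{L2}}
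\label{sec:ex1}

Let $\omega_{2\to1}=0$. For $v\geq0$, put $h(v)=\log(1+\log(1+v))$ and
$$\phi(v)=\frac34-\frac{1}{4(1+h(v))},\qquad\phi(-v)=1-\phi(v).$$
This function is strictly increasing and Lipschitz, and every sample of length $T$ has probability $4^{-T}$.

Take $T=8n$ and a sample with $\boldsymbol{X}_t=(0,1)$ for odd $t$ and $\boldsymbol{X}_t=(y_t,0)$ for even $t$, where exactly $3n-1$ of the $4n$ values $y_t$ equal $1$. Then $Z_t=0$ for odd $t$ and $Z_t=1/2$ for even $t$. The unique maximizer solves $\phi(\theta/2)=(3n-1)/(4n)$, that is, $h(\theta/2)=n-1$. Hence
$$E\big[\hat\omega_{8n}^2\big]\geq4^{1-8n}\big(\exp(e^{n-1}-1)-1\big)^2\longrightarrow\infty.$$

\subsection{The original range of thresholds is too large}
\label{sec:ex2}

Let $\phi=1/4+\sigma/2$ and $\omega_{2\to1}=w\in(0,1]$. In both versions the reduced estimate is $0$. Since $\phi'\leq1/8$ and $0\le Z_t\leq1/2$, Theorem \ref{thm:weights} gives, almost surely,
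$$d_T(2)\leq\frac{\hat\omega_T^2}{256}\longrightarrow\frac{w^2}{256},\qquad\text{whereas}\qquad m_1=w\,\phi'(w)\geq\frac{we}{2(1+e)^2}>\frac{w}{11}.$$
At the threshold $\epsilon=w/20<m_1$, the connection is therefore missed eventually almost surely. This contradicts items 2 and 3 of Theorem 2 in \cite{ferreira2024}. The same $\epsilon$ is a counterexample for $\phi=\sigma$, where the two bounds become $w^2/64$ and $w/6$. Letting $w\to0$ shows that the exponent $2$ in $(\delta m_i/4)^2$ cannot be lowered.

A bound linear in the weights is correct for the statistic of \cite{duarte2019}, which is a maximum of absolute differences. The statistic $d_T(j)$ averages squared differences, and so has a different scale.

\section{Proofs}
\label{sec7}

We prove the theorems in order. Section \ref{sec:L2} is not needed for Theorem \ref{thm:selection}.

\subsection{Proof of Theorem \ref{thm:weights}}

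\subsubsection{Strong Consistency}
\label{sec:strong}

The blocks $S_t:=\boldsymbol{X}_{t-K}^t$ form a Markov chain on the finite set $\mathcal{S}=(\{0,1\}^I)^{K+1}$. Every configuration has positive probability after every past, so any block can be reached from any other in $K+1$ steps. We use the ergodic theorem in the following form: an irreducible chain on a finite set has a unique invariant law $\pi$, this law charges every state, and, from any initial law, the fraction $\pi_T(s)$ of times $1\le t\leq T$ spent at $s$ tends to $\pi(s)$ almost surely \citep[Sections 1.7 and 1.10]{norris1997}. Thus
$$\eta_T:=\max_{s\in\mathcal{S}}\Big|\frac{\pi_T(s)}{\pi(s)}-1\Big|\longrightarrow0\qquad\text{almost surely.}$$
Write $E_T$ and $E_\pi$ for means under $\pi_T$ and $\pi$. By the definition of $\eta_T$,
\begin{equation}
(1-\eta_T)\,E_\pi f\ \leq\ E_Tf\ \leq\ (1+\eta_T)\,E_\pi f\qquad\text{for all }f:\mathcal{S}\to[0,\infty).
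\label{eq:sandwich}
\end{equation}
This holds for all $f$ simultaneously, so $f$ may depend on the sample.

Let $\mathbb{P}_\pi$ be the law of the stationary version of the network, indexed by $\mathbb{Z}$, in which $S_0$ has law $\pi$. The variables $Y_t$ and $Z_t$ are functions of $S_t$, and we call these functions $Y$ and $Z$. On $\mathcal{S}$, define
$$p_\theta:=\phi(\theta\cdot Z),\qquad f_\theta:=-Y\log p_\theta-(1-Y)\log(1-p_\theta)\ \geq0,$$
so that $\ell_T(\theta)=-E_Tf_\theta$. Finally, put
$$H(\theta):=E_\pi f_\theta,\qquad R(\theta):=E_\pi(p_\theta-p_\omega)^2.$$

\begin{lemma}
\label{lem:local}
For each $r>0$ there is a constant $\eta(r)>0$ such that, whenever $\eta_T\leq\eta(r)$, the function $\ell_T$ attains its maximum on every closed set containing $\omega$, and all such maximizers lie within distance $r$ of $\omega$.
\end{lemma}

\noindent\textit{Proof.} Under $\pi$, the conditional mean of $Y$ given $Z$ is $p_\omega$. Hence $H(\omega)$ is a mean of binary entropies, so $H(\omega)\leq\log2<1$. Since $x(1-x)\le1/4$, we also have Pinsker's inequality
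$$H(\theta)-H(\omega)=E_\pi\int_{p_\omega}^{p_\theta}\frac{x-p_\omega}{x(1-x)}\,dx\ \geq\ 2R(\theta).$$
Suppose that $\eta_T\leq1/2$ and $\ell_T(\theta)\geq\ell_T(\omega)$. Then \eqref{eq:sandwich} gives $(1-\eta_T)H(\theta)\leq(1+\eta_T)H(\omega)$, so $H(\theta)-H(\omega)\leq4\eta_T$. For every $j\in J$, it follows that
\begin{equation}
\pi(Z=e_j/2)\,\big(\phi(\theta_j/2)-\phi(\omega_j/2)\big)^2\ \leq\ R(\theta)\ \leq\ 2\eta_T.
\label{eq:coordinate}
\end{equation}
The first factor is positive, because $Z_t=e_j/2$ when $i$ fires in bin $t-2$ and only $j$ fires in bin $t-1$. As $\phi$ is strictly increasing, \eqref{eq:coordinate} forces $\|\theta-\omega\|_2\leq r$ once $\eta_T$ is at most some constant $\eta(r)\in(0,1/2]$.

The set $\{\theta:\ell_T(\theta)\geq\ell_T(\omega)\}$ is then a compact subset of the closed ball of radius $r$ about $\omega$. Maximizing the continuous function $\ell_T$ on a closed set containing $\omega$ amounts to maximizing it on the intersection with this compact set. \hfill$\square$

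\medskip
Since $\eta_T\to0$ almost surely, the lemma applied to $\Theta$ proves item 1.

\subsubsection{\texorpdfstring{$L^2$}{L2} Consistency}
\label{sec:L2}

Let $B_T$ be the largest value of $\|\hat\omega_T-\omega\|_2$ over the finitely many samples of length $T$. By Lemma \ref{lem:local}, for every $r>0$,
$$E\big[\|\hat\omega_T-\omega\|_2^2\big]\leq r^2+B_T^2\,\mathbb{P}\big(\eta_T>\eta(r)\big).$$
It suffices to show that the last term tends to zero. For compact $\Theta$ this is clear, because $B_T$ is bounded.

For the logistic case, recall that $\mathbb{P}(\eta_T>\eta)$ decays exponentially in $T$ for each fixed $\eta>0$ \citep[see][]{glynn2002}. Indeed, if $Q$ is the transition matrix of $(S_t)$, irreducibility lets us write $\mathbf{1}_{\{s\}}-\pi(s)=g-Qg$ for some function $g$. Then $T(\pi_T(s)-\pi(s))$ differs by a bounded amount from the martingale $\sum_{t=1}^T(g(S_{t+1})-Qg(S_t))$, which has bounded increments, and the Azuma--Hoeffding inequality applies. So it is enough to prove $B_T=O(T)$.

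Fix a sample for which a maximizer exists, since otherwise $\hat\omega_T=0$. With $a_t:=(1-2Y_t)Z_t$, we have
$$-T\ell_T(\theta)=\sum_{t=1}^T\log\big(1+e^{\theta\cdot a_t}\big).$$
This depends only on the projection of $\theta$ on the span $M$ of the $a_t$, so the maximizer of least norm lies in $M$. Every nonzero $\theta\in M$ satisfies $\max_t\theta\cdot a_t>0$. Otherwise all these products would be non-positive and one would be negative, and adding $\theta$ to a maximizer would increase $\ell_T$.

By compactness of the unit sphere, $\max_t\theta\cdot a_t\geq c\|\theta\|_2$ on $M$ for some $c>0$. The vectors $a_t$ belong to a fixed finite set, which has finitely many subsets, so one $c$ serves for all such samples and all $T$. Therefore
$$c\|\hat\omega_T\|_2\leq\max_t\hat\omega_T\cdot a_t\leq-T\ell_T(\hat\omega_T)\leq-T\ell_T(0)=T\log2,$$
which proves item 2.

\subsection{Proof of Theorem \ref{thm:selection}}
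\label{sec:proof2}

We work on the almost sure event $\{\eta_T\to0\}$, on which $\hat\omega_T\to\omega$. The statistic $d_T(j)$ is the $E_T$-mean of $(p_{\hat\omega_T^{-j}}-p_{\hat\omega_T})^2$, and every $p_\theta$ takes values in $[0,1]$. By \eqref{eq:sandwich} and the continuity of $\phi$,
\begin{equation}
\big|d_T(j)-R(\hat\omega_T^{-j})\big|\ \leq\ \eta_T+2\max_{\mathcal{S}}|p_{\hat\omega_T}-p_\omega|\ \longrightarrow\ 0.
\label{eq:reduction}
\end{equation}

\subsubsection{Overestimation}

Let $j\in J$ with $\omega_j=0$. Then $\hat\omega_T^{-j}\to\omega$. For deletion, this follows from $\hat\omega_T\to\omega$. For refitting, it is Lemma \ref{lem:local} applied to the closed set $\{\theta\in\Theta:\theta_j=0\}$, which contains $\omega$. Since $R$ is continuous and $R(\omega)=0$, \eqref{eq:reduction} gives $d_T(j)\to0$. This proves item 1.

\subsubsection{Underestimation}

Let $\omega_j\neq0$. By \eqref{eq:reduction}, item 2 follows from the deterministic bound
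\begin{equation}
R(\theta)\geq\epsilon_i\qquad\text{for every }\theta\in\mathbb{R}^J\text{ with }\theta_j=0.
\label{eq:gap}
\end{equation}
In particular, we need not know whether the reduced estimate converges.

To prove \eqref{eq:gap}, work under $\mathbb{P}_\pi$ and evaluate $p_\theta$ and $p_\omega$ at $S_0$. Let $\mathcal{G}$ be generated by all the variables $X_t(k)$ with $t\leq-1$, except $X_{-1}(j)$. Since $\theta_j=0$, the predictor $p_\theta$ is $\mathcal{G}$-measurable. Since the neurons update independently, $X_{-1}(j)$ is, given $\mathcal{G}$, a Bernoulli variable with some parameter $b\in[\delta,1-\delta]$.

Consider the event $A:=\{X_{-2}(i)=1,\ X_{-1}(i)=0\}\in\mathcal{G}$. By stationarity, the patterns $10$ and $01$ are equally likely for neuron $i$, so
$$\mathbb{P}_\pi(A)=\tfrac12\,\mathbb{P}_\pi\big(X_{-1}(i)\neq X_{-2}(i)\big)\geq\delta/2.$$
On $A$ we have $Z_0=(X_{-1}(k)/2)_{k\in J}$, so switching $X_{-1}(j)$ changes $p_\omega$ by at least $\gamma_i$. Hence, on $A$,
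$$E_\pi\big[(p_\theta-p_\omega)^2\,\big|\,\mathcal{G}\big]\ \geq\ \operatorname{Var}_\pi(p_\omega\,|\,\mathcal{G})\ \geq\ b(1-b)\gamma_i^2\ \geq\ \delta\gamma_i^2/2.$$
Integrating over $A$ gives $R(\theta)\geq\delta^2\gamma_i^2/4=\epsilon_i$.

\subsubsection{Consistency}

Since $J$ is finite, items 1 and 2 together give item 3.

\subsubsection{Exact range}

Let $j\in\mathcal{V}^{(i)}$. By \eqref{eq:reduction} and \eqref{eq:gap}, it suffices to show that $\hat\omega_T^{-j}$ has a deterministic limit $\theta^*$, for then $d_T(j)\to\Delta_j:=R(\theta^*)\geq\epsilon_i$. For deletion, the limit is $\theta^*=\omega-\omega_je_j$.

For refitting in the logistic case, $H(\theta)=E_\pi\log(1+e^{\theta\cdot a})$, where $a=(1-2Y)Z$ takes each value $\pm e_k/2$, $k\in J$, with positive probability. Thus $H$ is strictly convex and tends to infinity with $\|\theta\|_2$. Let $\theta^*$ be its unique minimizer on $\{\theta_j=0\}$. When $\eta_T<1$, \eqref{eq:sandwich} shows that $-\ell_T$ also tends to infinity with $\|\theta\|_2$, so the refitted maximizer exists, and that
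$$H(\hat\omega_T^{-j})\leq\frac{1+\eta_T}{1-\eta_T}\,H(\theta^*).$$
The sequence $\hat\omega_T^{-j}$ is therefore bounded, and its only limit point is $\theta^*$. This proves item 4.

\section{Final remarks}
\label{sec8}

The proof is short for two reasons. The error in \eqref{eq:sandwich} is relative, so it remains useful where the logarithmic loss is large, and the parameter set need not be bounded. The bound \eqref{eq:gap} holds for all predictors that ignore neuron $j$, so consistency requires no analysis of the reduced model, which is misspecified when $j$ is a true neighbor.

Two points about thresholds are left open. We do not decide what happens at the single value $\epsilon=\Delta_j$. For refitting outside the logistic case, we give the sufficient range $\epsilon<\epsilon_i$ without identifying the largest one. Finally, like \cite{ferreira2024}, we assume a finite, fully observed network with bounded memory. For unbounded memory or partial observation, see \cite{duarte2019}.

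\end{document}
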